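\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{Sharp spectral norm rates for convolution-product expansions\\ of smoothly varying integral operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolution-product expansion replaces an integral operator by a sum of $m$ windowed convolutions. For operators on the circle whose impulse responses are supported in $[-\kappa/2,\kappa/2]$ and vary with Sobolev regularity $s$, Escande and Weiss obtained an error $O(\sqrt\kappa\,m^{-s})$ in Hilbert-Schmidt norm, and hence in spectral norm. We show that, for $s>1/2$, one can keep this Hilbert-Schmidt error and lower the spectral error to $O(\kappa\,m^{-s-1/2})$. The same expansion has the best worst-case order, in both $m$ and $\kappa$, in every Schatten norm of index $2\le p\le\infty$. On the $d$-dimensional torus, the optimal spectral rate in $m$ is $m^{-s/d-1/2}$ whenever $s>d/6$. Least squares constructions, including the singular value decomposition, cannot reach this rate. Our expansions are obtained by random sampling and repeated truncation of singular values.
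\end{abstract}

\section{Introduction}

Space varying blurs, time varying channels and many Hessians of inverse problems are integral operators
\[
 Hu(x)=\int_\Omega K(x,y)u(y)\,dy
\]
which resemble a convolution near each point. This property is expressed through the \emph{time varying impulse response} (TVIR)
\[
 T(x,y)=K(x+y,y),
\]
which should be a regular function of $y$. Such an operator can be applied quickly, with fast Fourier transforms, once it is replaced by a \emph{convolution-product expansion of order $m$}:
\begin{equation}\label{eq:exp}
 H_mu=\sum_{k=1}^m h_k\star(w_k u).
\end{equation}
We call the $h_k$ filters and the $w_k$ windows. These expansions, also named product-convolution expansions, are widely used in imaging \cite{NO,FR,Denis}.

Their approximation theory is due to Escande and Weiss \cite{EW}. Suppose that $\Omega$ is the circle, that $T(x,\cdot)$ is bounded in $H^s(\Omega)$ uniformly in $x$ for an integer $s\ge1$, and that $T(x,\cdot)=0$ for $|x|>\kappa/2$. They proved that Fourier, spline, wavelet and singular value (SVD) expansions all satisfy
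\begin{equation}\label{eq:EW}
 \|H-H_m\|_{2\to2}\le\|H-H_m\|_{HS}\le C\sqrt\kappa\,m^{-s},
\end{equation}
and that the exponent $s$ is optimal in Hilbert-Schmidt norm. They left the treatment of general operator norms open.

Later work addressed estimation from scattered impulse responses \cite{BEW}, adaptive matrix-free constructions with Frobenius error bounds \cite{Alger}, and conversion to wavelet representations \cite{EW2}. Operator norm estimates exist for other classes or formats, such as smooth symbols \cite{DY} and sums of Gabor multipliers \cite{Gr}. For sums of Kronecker products, Dressler, Uschmajew and Chandrasekaran \cite{DUC} observed that the SVD can be far from optimal in spectral norm. For the class above, we know of no improvement on \eqref{eq:EW}.

Yet the worst-case error on a product $Hu$ is given by the spectral norm. This raises three questions.
\begin{itemize}
 \item[i)] Do the known expansions converge faster than $m^{-s}$ in spectral norm?
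 \item[ii)] What is the best spectral error of an expansion of order $m$, in terms of $m$ and $\kappa$?
 \item[iii)] How does this affect the cost of a product at a prescribed accuracy $\epsilon$?
\end{itemize}

Our main result, Theorem \ref{thm:main}, is that on the circle, for every real $s>1/2$, a single expansion of order $m$ satisfies
\begin{equation}\label{eq:new}
 \|H-H_m\|_{HS}\le C\sqrt\kappa\,m^{-s}
 \qquad\text{and}\qquad
 \|H-H_m\|_{2\to2}\le C\kappa\,m^{-s-1/2}.
\end{equation}
The spectral bound in \eqref{eq:EW} is thus multiplied by $\sqrt{\kappa/m}$. Both estimates are optimal on the class up to constants depending only on $s$, and so are the intermediate Schatten estimates. In dimension $d$, the optimal spectral rate in $m$ is $m^{-s/d-1/2}$ for $s>d/6$, which covers all integers $s\ge1$ when $d\le5$. For $s\le d/6$ we improve on $m^{-s/d}$ but do not determine the optimal rate.

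New expansions are needed for this, since the answer to i) is negative in the worst case for all least squares methods. As for iii), in the cost model of \cite{EW}, which neglects discretization errors, the factor $\epsilon^{-1/s}$ in the cost of a product with spectral accuracy $\epsilon$ becomes $\epsilon^{-2/(2s+1)}$. Our construction uses the whole TVIR, and we make no claim on the cost of building the expansion.

The proof adapts several known ideas. Averaging random rank one terms is Maurey's empirical method \cite{Pisier}, and similar sketches give entrywise low-rank approximations of matrices \cite{UT,Bud}. Gains of a factor $m^{-1/2}$ in uniform norms, and the distribution of ranks over dyadic scales, are familiar from Kashin's work on widths \cite{Kashin} and Temlyakov's work on bilinear approximation, see \cite{DTU}. Repeated truncation was used by Lyubarskii and Vershynin \cite{LV} for vectors and by Haagerup and Musat \cite{HM} for operators. The difficulty here is that the rank constraint bears on $T$, while the norm is that of the operator with kernel $K$. We handle it with a variance estimate specific to \eqref{eq:exp} and a truncation scheme that keeps control of supports and bandwidths.

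Sections \ref{sec:notation} and \ref{sec:prelim} contain the notation, the assumptions and a few tools. Section \ref{sec:ls} answers question i). Section \ref{sec:random} gives the new expansions, their optimality and their complexity. Section \ref{sec:summary} compares the results and presents two extensions.

\section{Notation}\label{sec:notation}

Constants $c,C>0$ may change from line to line. They depend only on $d$ and on the exponents $s,p,\beta,a$ involved, and never on $m$, $\kappa$ or the operator. We write $X\asymp Y$ for $cX\le Y\le CX$.

The domain is $\Omega=(\R/\Z)^d$, identified with $[-1/2,1/2)^d$. We set $Q_\kappa=[-\kappa/2,\kappa/2]^d$ for $\kappa<1$ and $Q_\kappa=\Omega$ for $\kappa\ge1$. Fourier coefficients are denoted $\hat u[\xi]$, and
\[
 \|u\|_{H^s}^2=\sum_{\xi\in\Z^d}(1+|\xi|^2)^s|\hat u[\xi]|^2 .
\]
For an integer $B\ge1$, $\mathcal P_B$ is the space of real trigonometric polynomials with frequencies $|\xi|_\infty<B$. Its dimension is $(2B-1)^d$.

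We fix a real function $\phi\in C_c^\infty((-1/2,1/2)^d)$ of unit $L^2$ norm. The \emph{bump} of a cube with centre $z$ and side $\eta\le1$ is $\eta^{-d/2}\phi((\cdot-z)/\eta)$. Its $H^s$ norm is at most $C\eta^{-s}$. This follows by differentiation for integer $s$, and then by H\"older's inequality on the Fourier side for all $s\ge0$.

For an operator $A$ on $L^2(\Omega)$, the Schatten norm $\|A\|_p$ is the $\ell^p$ norm of its singular values. Thus $\|A\|_2=\|A\|_{HS}$ and $\|A\|_\infty=\|A\|_{2\to2}$. For $2\le p\le\infty$, with conjugate exponent $p'$, we always put
\[
 \gamma=\frac12-\frac1p .
\]
H\"older's inequality gives
\begin{equation}\label{eq:interp}
 \|A\|_p\le\|A\|_2^{1-2\gamma}\|A\|_\infty^{2\gamma},\qquad
 \|A\|_{p'}\le\|A\|_2^{1-2\gamma}\|A\|_1^{2\gamma}.
\end{equation}
The Hilbert-Schmidt inner product of two operators equals the $L^2$ inner product of their TVIRs. An operator is called real if its TVIR is real.

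For $h,w\in L^2(\Omega)$, we denote by $[h,w]$ the operator $u\mapsto h\star(wu)$. Its TVIR is $h(x)w(y)$. For a real number $t>0$, an \emph{expansion of order at most $t$} is a sum of at most $\lfloor t\rfloor$ such operators. It is zero if $t<1$.

We use two known inequalities.

\begin{lemma}[Kato--Seiler--Simon]\label{lem:KSS}
For $2\le p\le\infty$, $\|[h,w]\|_p\le\|\hat h\|_{\ell^p}\|w\|_{L^p}$.
\end{lemma}

This is \cite[Theorem 4.1]{Simon} on $\R^d$. The proof on the torus is the same: the cases $p=2$ and $p=\infty$ are immediate, and complex interpolation gives the others.

\begin{lemma}[{Noncommutative Rosenthal inequality \cite[Theorem 2.1 and Example 1.3]{JX}}]\label{lem:Ros}
Let $2\le p<\infty$, and let $X_1,\dots,X_q$ be independent copies of a centred random operator $X$ with $\E\|X\|_p^p<\infty$. Then
\[
 \Big(\E\Big\|\frac1q\sum_{i=1}^qX_i\Big\|_p^p\Big)^{1/p}
 \le\frac{C}{\sqrt q}\Big(\|(\E X^*X)^{1/2}\|_p+\|(\E XX^*)^{1/2}\|_p+q^{-\gamma}(\E\|X\|_p^p)^{1/p}\Big),
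\]
where $C$ depends only on $p$.
\end{lemma}

\section{Preliminary facts}\label{sec:prelim}

\subsection{Assumptions on the operator}

Let $s>0$ and $0<\kappa\le1$. The following is a normalized version of the class studied in \cite{EW}.

\begin{definition}
The class $\T^s_\kappa$ consists of the real TVIRs such that $T(x,\cdot)=0$ for $x\notin Q_\kappa$ and $\|T(x,\cdot)\|_{H^s}\le1$ for all $x$. Its worst-case error is
\[
 \mathcal E_p(m)=\sup_{T\in\T^s_\kappa}\ \inf_{H_m}\|H-H_m\|_p,
\]
where $H_m$ runs over all expansions of order at most $m$.
\end{definition}

The main theorem needs a little less.

\begin{assumption}\label{ass}
The TVIR $T$ is real, vanishes for $x\notin Q_\kappa$, and satisfies
\[
 |T|_s^2:=\int_\Omega\|T(x,\cdot)\|_{H^s}^2\,dx<\infty .
\]
\end{assumption}

Every $T\in\T^s_\kappa$ satisfies this assumption, with $|T|_s\le\kappa^{d/2}$.

\subsection{Band-limited variations}

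For $\kappa>0$ and an integer $B\ge1$, let $\V(\kappa,B)$ be the space of real Hilbert-Schmidt operators such that $T(x,\cdot)$ belongs to $\mathcal P_B$ and vanishes for $x\notin Q_\kappa$. We attach to it the numbers
\begin{equation}\label{eq:ND}
 N=(2B)^d,\qquad D=\kappa^dN .
\end{equation}
If $H\in\V(\kappa,B)$, then $Hu=\int T(x,\cdot-x)u(\cdot-x)\,dx$ and $\|T(x,\cdot)\|_{L^\infty}\le\sqrt N\|T(x,\cdot)\|_{L^2}$. The Minkowski and Cauchy--Schwarz inequalities give $\|H\|_\infty\le\sqrt D\|H\|_2$. Hence
\begin{equation}\label{eq:trivial}
 \|H\|_\infty\le\min(1,D)^{1/2}\|H\|_2 .
\end{equation}

We will need to return to these spaces while controlling the spectral norm. Smooth cutoffs do this at the price of doubling $\kappa$ and $B$.

\begin{lemma}\label{lem:cut}
There are linear maps $W_\kappa$ and $\Pi_{\kappa,B}$ on real Hilbert-Schmidt operators, bounded for $\|\cdot\|_2$ and for $\|\cdot\|_\infty$ by constants depending only on $d$, with the following properties.
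\begin{itemize}
 \item[i)] $W_\kappa$ fixes every operator whose TVIR vanishes for $x\notin Q_\kappa$. It maps $[h,w]$ to $[\tilde h,w]$, with $\tilde h$ supported in $Q_{2\kappa}$.
 \item[ii)] $\Pi_{\kappa,B}$ fixes every element of $\V(\kappa,B)$ and takes its values in $\V(2\kappa,2B)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty((-2,2)^d)$ be real, even and equal to $1$ on $[-1,1]^d$. Let $\hat\chi$ be its Fourier transform on $\R^d$.

If $\kappa\ge1/2$, take for $W_\kappa$ the identity. Otherwise, let $W_\kappa$ multiply $T(x,y)$ by $\chi(2x/\kappa)$. Property i) is clear. The Fourier coefficients of this cutoff are $(\kappa/2)^d\hat\chi(\kappa\xi/2)$, and their $\ell^1$ norm is at most $C$. Multiplying $T$ by $e^{2i\pi\xi\cdot x}$ conjugates $H$ by a modulation, which is unitary. Hence $W_\kappa$ is bounded for both norms.

Next, let $V_B$ replace $T$ by $\int_{\R^d}\hat\chi(z)T(x,y-z/B)\,dz$. It multiplies the $\xi$-th Fourier coefficient of $T(x,\cdot)$ by $\chi(\xi/B)$. Translating $T$ in $y$ conjugates $H$ by a translation, so $V_B$ is bounded by $\|\hat\chi\|_{L^1}$ for both norms. Take $\Pi_{\kappa,B}=V_BW_\kappa$.
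\end{proof}

\subsection{Implementation and complexity}\label{sec:cost}

Operations are counted as in \cite[Section 3]{EW}. The domain is sampled on a grid of $n$ points in total, with $\kappa^dn\ge2$, and discretization errors are neglected. Applying one term $[h,w]$ or its adjoint then costs $O(n\log n)$ operations. The cost is $O(\kappa^dn\log(\kappa^dn))$ when $h$ and $w$ are supported in cubes of side $O(\kappa)$. This convention only concerns operation counts. All error estimates below are for the continuous operators.

\section{Least squares decompositions}\label{sec:ls}

In all the rate estimates of \cite{EW}, $H_m$ minimizes $\|H-H_m\|_2$ over a set that is stable under multiplication by scalars. This covers the Fourier, spline and wavelet projections, the SVD and the optimization problem of \cite{Denis}. Such a minimizer is orthogonal to $H-H_m$, so $\|H_m\|_2\le\|H\|_2$. This inequality alone rules out a better exponent. As in the lower bound of \cite{EW}, the example has rank one.

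\begin{proposition}\label{prop:ls}
Let $s>0$, $0<\kappa\le1$ and $m\ge1$. There exists $T\in\T^s_\kappa$ such that every expansion $H_m$ of order at most $m$ with $\|H_m\|_2\le\|H\|_2$ satisfies
\[
 \|H-H_m\|_\infty\ge c\,\kappa^{d/2+s}m^{-s/d}.
\]
\end{proposition}

\begin{proof}
Let $b\ge1$, and let $g$ and $g_0$ be the bumps of $Q_{\kappa/(2b)}$ and $Q_{\kappa/2}$. Take $K(x,y)=\sigma g(x)g_0(y)$, so that $\|H\|_1=\|H\|_2=\sigma$. The TVIR $\sigma g(x+y)g_0(y)$ vanishes for $x\notin Q_\kappa$. Leibniz's rule and interpolation give $\|T(x,\cdot)\|_{H^s}\le C\sigma\kappa^{-d/2}(b/\kappa)^s$. Thus $T\in\T^s_\kappa$ for $\sigma=c\kappa^{d/2+s}b^{-s}$.

Let $J$ and $J_m$ be the operators whose \emph{kernels} are the TVIRs of $H$ and $H_m$. By Young's inequality,
\[
 \|J\|_\infty\le\sigma\|g\|_{L^1}\|g_0\|_{L^\infty}\le C\sigma b^{-d/2}.
\]
Since $J_m$ has rank at most $m$, we have $\|J_m\|_1\le\sqrt m\|H_m\|_2\le\sqrt m\,\sigma$. Taking $b^d$ equal to a large constant times $m$ gives $|\langle H_m,H\rangle|=|\langle J_m,J\rangle|\le\sigma^2/2$. Therefore
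\[
 \sigma\|H-H_m\|_\infty\ge|\langle H-H_m,H\rangle|\ge\sigma^2/2 .\qedhere
\]
\end{proof}

\section{Randomized decompositions}\label{sec:random}

The SVD discards the small singular values of the TVIR. We replace them instead by an unbiased random estimate of low rank. This does not reduce the Hilbert-Schmidt error, but it spreads the error over many directions.

In the first three subsections, $\kappa>0$ and the integer $B\ge1$ are arbitrary, $N$ and $D$ are given by \eqref{eq:ND}, and all filters and windows are real.

\subsection{Sampling a group of singular values}

\begin{lemma}\label{lem:block}
Let $2\le p<\infty$. Let $(f_k)_{k\in I}$ be real, orthonormal and supported in $Q_\kappa$, and let $(e_k)_{k\in I}$ be orthonormal in $\mathcal P_B$, with $|I|\le L$. Let $H=\sum_{k\in I}\sigma_k[f_k,e_k]$ with $0\le\sigma_k\le\sigma$. For every $t>0$ there is an expansion $G\in\V(\kappa,B)$ of order at most $t$ such that
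\begin{align}
 \|H-G\|_p&\le C\frac{\sigma L}{\sqrt t}\left[\Big(\frac{\min(L,D)}{L^2}\Big)^\gamma+\Big(\frac{\min(1,D/L^2)}{t}\Big)^\gamma\right],\label{eq:blockp}\\
 \|H-G\|_2&\le C\frac{\sigma L}{\sqrt t}.\label{eq:block2}
\end{align}
\end{lemma}

\begin{proof}
Set $\Phi(\xi)=\sum_k|\hat f_k[\xi]|^2$ and $\Psi(y)=\sum_le_l(y)^2$. Bessel's inequality, applied to $\one_{Q_\kappa}e^{2i\pi\xi\cdot x}$ and to the Dirichlet kernel of $\mathcal P_B$, bounds these functions pointwise. Together with the normalization, this gives
\begin{equation}\label{eq:dens}
 \Phi\le\kappa^d,\qquad\Psi\le N,\qquad\sum_\xi\Phi(\xi)\le L,\qquad\int_\Omega\Psi\le L .
\end{equation}
Let $(r_k)$ be independent uniform signs, and put
\[
 h=\sum_k\sigma_kr_kf_k,\qquad w=\sum_lr_le_l,\qquad Y=[h,w],\qquad A_{kl}=[f_k,e_l].
\]
Then $\E Y=H$, $\|Y\|_2\le\sigma L$, and
\[
 X:=Y-H=\sum_{k<l}r_kr_l(\sigma_kA_{kl}+\sigma_lA_{lk}).
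\]

\emph{The variance.} Let $\|u\|_{L^2}=1$. We have
\[
 \sum_{k,l}\|A_{kl}u\|_{L^2}^2=\sum_\xi\Phi(\xi)\sum_l|\widehat{e_lu}[\xi]|^2 .
\]
The inner sum is at most $1$ by Bessel's inequality, so the total is at most $L$. By \eqref{eq:dens} and Parseval's identity, the total is also at most $\kappa^d\int\Psi|u|^2\le D$. For the adjoints, Bessel's inequality gives
\begin{align*}
 \sum_{k,l}\|A_{kl}^*u\|_{L^2}^2&=\int_\Omega\Psi(y)\sum_k\Big|\int_{Q_\kappa}f_k(x)u(x+y)\,dx\Big|^2dy\\
 &\le\int_\Omega\Psi(y)\int_{Q_\kappa}|u(x+y)|^2\,dx\,dy\le\min(L,D).
\end{align*}
The variables $r_kr_l$, $k<l$, are orthonormal. Hence $\E\|Xu\|_{L^2}^2$ and $\E\|X^*u\|_{L^2}^2$ are at most $2\sigma^2\min(L,D)$. Moreover, $\E X^*X$ and $\E XX^*$ have trace $\E\|X\|_2^2\le\sigma^2L^2$. By \eqref{eq:interp},
\begin{equation}\label{eq:var}
 \|(\E X^*X)^{1/2}\|_p+\|(\E XX^*)^{1/2}\|_p\le C\sigma L\Big(\frac{\min(L,D)}{L^2}\Big)^\gamma .
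\end{equation}

\emph{The moment of order $p$.} Lemma \ref{lem:KSS}, the Cauchy--Schwarz inequality, the scalar Khintchine inequality and \eqref{eq:dens} yield
\begin{align*}
 \E\|Y\|_p^p&\le\sum_\xi\int_\Omega\big(\E|\hat h[\xi]|^{2p}\big)^{1/2}\big(\E|w(y)|^{2p}\big)^{1/2}dy\\
 &\le C\sigma^p\sum_\xi\Phi(\xi)^{p/2}\int_\Omega\Psi^{p/2}\le C\sigma^pL^2D^{p/2-1}.
\end{align*}
Since also $\|Y\|_p\le\|Y\|_2\le\sigma L$, we obtain
\begin{equation}\label{eq:mom}
 (\E\|Y\|_p^p)^{1/p}\le C\sigma L\min(1,D/L^2)^\gamma .
\end{equation}
By Jensen's inequality, the same bound holds for $\|H\|_p$, and hence for $(\E\|X\|_p^p)^{1/p}$.

\emph{The expansion.} If $t<1$, take $G=0$ and use the bounds just obtained on $\|H\|_p$, together with $\|H\|_2\le\sigma L$. Otherwise, let $G$ be the average of $q=\lfloor t\rfloor\ge t/2$ independent copies of $Y$. By Lemma \ref{lem:Ros}, \eqref{eq:var} and \eqref{eq:mom}, the right-hand side of \eqref{eq:blockp} bounds $(\E\|H-G\|_p^p)^{1/p}$. By independence, $\E\|H-G\|_2^2\le\sigma^2L^2/q$. After the constants are multiplied by $3$, Markov's inequality shows that both estimates hold together with probability at least $7/9$.
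\end{proof}

\subsection{Approximation in a Schatten norm}

We now apply the lemma to dyadic groups of singular values. Fix $1/3<\beta\le1$ and $1/2<a\le1$, and set
\[
 \Lambda(t,D)=t^{-1/2}(D/t)^{\beta/2}.
\]

\begin{lemma}\label{lem:schatten}
There exists $p\in(2,\infty)$, depending only on $\beta$, with the following property. For every $H\in\V(\kappa,B)$ and $t>0$, some expansion $G\in\V(\kappa,B)$ of order at most $t$ satisfies
\[
 \|H-G\|_p\le C\Lambda(t,D)^{2\gamma}\|H\|_2,\qquad\|H-G\|_2\le C(N/t)^a\|H\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\nu=\min(3\beta,4/3)$. Then $1<\nu\le1+\beta$ and $(1-\beta)\nu/2\le\beta$. Choose $p$ so large that $\gamma\nu>1/2$. Write $z=D/t$ and $\Lambda=\Lambda(t,D)$, so that $\Lambda^2=z^\beta/t$.

If $t\ge N$, take $G=H$, which has order at most $\dim\mathcal P_B\le N$. Assume now that $t<N$. If $\Lambda\ge1$ or $t<4$, then \eqref{eq:trivial} gives
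\[
 \|H\|_\infty\le\min(1,D^{\beta/2})\|H\|_2\le4\Lambda\|H\|_2,
\]
and $G=0$ works by \eqref{eq:interp}. We may therefore assume that $t\ge4$ and $z^\beta<t$.

The SVD of the TVIR gives $H=\sum_k\sigma_k[f_k,e_k]$, with at most $N$ terms. The families $(f_k)$ and $(e_k)$ are as in Lemma \ref{lem:block}, and $\sigma_k\le k^{-1/2}\|H\|_2$. For $j\ge0$, put
\[
 L_j=2^j\lfloor t/2\rfloor\in[2^jt/4,\,2^jt/2],\qquad t_j=\frac{t}{4(j+1)^2}.
\]
Keep the first $L_0$ terms. Apply Lemma \ref{lem:block} to each nonempty group $L_j<k\le2L_j$, with $L=L_j$, $\sigma=L_j^{-1/2}\|H\|_2$ and order $t_j$. The sum $G$ of these expansions has order at most $L_0+\sum_jt_j\le t$.

For group $j$, the prefactor $\sigma L_j/\sqrt{t_j}$ is at most $2(j+1)2^{j/2}\|H\|_2$. The first ratio in \eqref{eq:blockp} satisfies
\[
 \frac{\min(L_j,D)}{L_j^2}\le\frac{16\min(2^j,z)}{4^jt}\le\frac{16\cdot2^{(1-\beta)j}z^\beta}{4^jt}\le16\cdot2^{-\nu j}\Lambda^2 .
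\]
For the second one, we claim that
\[
 \min(1,D/L_j^2)\le16\min(1,4^{-j}z/t)\le16\cdot2^{-\nu j}z^\beta .
\]
This is clear if $z\le1$. If $z>1$, then $z/t\le z^{1-\beta}$, and
\[
 \min(1,4^{-j}z^{1-\beta})\le(4^{-j}z^{1-\beta})^{\nu/2}\le2^{-\nu j}z^\beta .
\]
After division by $t_j$, the second ratio is thus at most $64(j+1)^22^{-\nu j}\Lambda^2$. Summing over the groups gives
\[
 \|H-G\|_p\le C\Lambda^{2\gamma}\|H\|_2\sum_{j\ge0}(j+1)^22^{(1/2-\gamma\nu)j}\le C\Lambda^{2\gamma}\|H\|_2 .
\]
Finally, a nonempty group has $L_j<N$, so $2^j<4N/t$. By \eqref{eq:block2},
\[
 \|H-G\|_2\le C\|H\|_2\sum_{1\le2^j<4N/t}(j+1)2^{j/2}\le C(N/t)^a\|H\|_2 .\qedhere
\]
\end{proof}

\subsection{From the Schatten norm to the spectral norm}

The constants above grow with $p$, so we keep $p$ fixed. The large singular values of the error carry little energy, and they can be approximated again with fewer terms. Iterating this step gives a spectral estimate without a logarithmic factor.

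\begin{proposition}\label{prop:spectral}
Let $1/3<\beta\le1$ and $1/2<a\le1$. For every $H\in\V(\kappa,B)$ and $t>0$, there is an expansion $G$ of order at most $t$ such that
\[
 \|H-G\|_\infty\le Ct^{-1/2}(D/t)^{\beta/2}\|H\|_2,\qquad\|H-G\|_2\le C(N/t)^a\|H\|_2 .
\]
\end{proposition}

\begin{proof}
For $i\ge0$, set $\V_i=\V(2^i\kappa,2^iB)$, $\Pi_i=\Pi_{2^i\kappa,2^iB}$ and $t_i=2^{-i-1}t$. The parameters of $\V_i$ are $N_i=2^{di}N$ and $D_i=4^{di}D$. With $\Lambda_i=\Lambda(t_i,D_i)$, we have
\begin{equation}\label{eq:growth}
 \Lambda_i\le2^{1+(d+1)i}\Lambda(t,D),\qquad(N_i/t_i)^a\le2^{1+(d+1)i}(N/t)^a .
\end{equation}

We construct residuals $R_i\in\V_i$, starting from $R_0=H$ and stopping if one of them vanishes. Let $G_i\in\V_i$ be the expansion of order at most $t_i$ that Lemma \ref{lem:schatten} provides for $R_i$. Put
\[
 E_i=R_i-G_i\in\V_i,\qquad\lambda_i=A\Lambda_i\|R_i\|_2,
\]
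where the constant $A$ is chosen below. Use the SVD of the \emph{operator} $E_i$ to write $E_i=E_i'+E_i''$, where $E_i'$ collects the singular values not exceeding $\lambda_i$. Both parts are real. Since $2\gamma p=p-2$,
\[
 \|E_i''\|_2^2\le\lambda_i^{2-p}\|E_i\|_p^p\le CA^{2-p}\|R_i\|_2^2 .
\]
Define $R_{i+1}=\Pi_iE_i''\in\V_{i+1}$. By Lemma \ref{lem:cut} and since $p>2$, we can choose $A$, independently of $i$, so that $\|R_{i+1}\|_2\le2^{-d-2}\|R_i\|_2$. Hence
\begin{equation}\label{eq:decay}
 \|R_i\|_2\le2^{-(d+2)i}\|H\|_2 .
\end{equation}

As $\Pi_iE_i=E_i$, we have $R_i=G_i+\Pi_iE_i'+R_{i+1}$. The sum $G=\sum_iG_i$ is finite, because $G_i=0$ once $t_i<1$, and its order is at most $\sum_it_i=t$. Letting $i\to\infty$ gives
\[
 H-G=\sum_{i\ge0}\Pi_iE_i' .
\]
Here $\|\Pi_iE_i'\|_\infty\le C\lambda_i$ and $\|\Pi_iE_i'\|_2\le C\|E_i\|_2\le C(N_i/t_i)^a\|R_i\|_2$. By \eqref{eq:growth} and \eqref{eq:decay}, these quantities are at most $C2^{-i}$ times the respective announced bounds. Summing over $i$ ends the proof.
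\end{proof}

\subsection{Approximation rates}

Define
\[
 \mu_s(\kappa)=\begin{cases}
 \kappa^{d/2}&\text{if }s>d/2,\\
 \kappa^{d/2}\log^2(e/\kappa)&\text{if }s=d/2,\\
 \kappa^s&\text{if }s<d/2.
 \end{cases}
\]

\begin{theorem}\label{thm:main}
Let $s>d/6$, $0<\kappa\le1$ and $m\ge1$ be given, with $m$ an integer. Under Assumption \ref{ass}, there is a real expansion $H_m$ of order at most $m$, with filters supported in $Q_{2\kappa}$, such that
\begin{equation}\label{eq:main}
 \|H-H_m\|_\infty\le C\mu_s(\kappa)\,m^{-s/d-1/2}\,|T|_s .
\end{equation}
If $s>d/2$, the same expansion also satisfies $\|H-H_m\|_2\le Cm^{-s/d}|T|_s$. The constant depends only on $s$ and $d$.
\end{theorem}

For $d=1$, $s>1/2$ and $T\in\T^s_\kappa$, this gives \eqref{eq:new}.

\begin{proof}
Let $B_0=\max(1,\lfloor\frac12(m/2)^{1/d}\rfloor)$, so that $B_0^d\asymp m$. Decompose $H=\sum_{j\ge0}H^{(j)}$ according to the frequencies of $T(x,\cdot)$. The term $H^{(0)}$ retains $|\xi|_\infty<B_0$, and for $j\ge1$ the term $H^{(j)}$ retains $2^{j-1}B_0\le|\xi|_\infty<2^jB_0$.

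The operator $H^{(0)}$ is an expansion of order at most $(2B_0-1)^d\le\max(1,m/2)$. For $j\ge1$, $H^{(j)}$ lies in $\V(\kappa,2^jB_0)$, whose parameters are $N\asymp2^{jd}m$ and $D\asymp(2^j\kappa)^dm$. Moreover,
\begin{equation}\label{eq:piece}
 \|H^{(j)}\|_2\le C2^{-js}m^{-s/d}|T|_s .
\end{equation}

Choose weights $\theta_j>0$ with $\sum_{j\ge1}\theta_j\le1/2$, and exponents $\beta_j\in(1/3,1]$ taking at most two values. Let $G^{(j)}$ be given by Proposition \ref{prop:spectral} for $H^{(j)}$, with $t=\theta_jm$ and $\beta=\beta_j$. Then
\[
 H_m=H^{(0)}+\sum_{j\ge1}G^{(j)}
\]
has order at most $\max(1,m/2)+\lfloor m/2\rfloor\le m$, and
\begin{align}
 \|H-H_m\|_\infty&\le Cm^{-s/d-1/2}|T|_s\sum_{j\ge1}\theta_j^{-1}(2^j\kappa)^{d\beta_j/2}2^{-js},\label{eq:sum1}\\
 \|H-H_m\|_2&\le Cm^{-s/d}|T|_s\sum_{j\ge1}\theta_j^{-1}2^{j(da-s)}.\label{eq:sum2}
\end{align}

Suppose first that $s>d/2$. Take $\beta_j=1$, $\theta_j=1/(4j^2)$ and $1/2<a<\min(1,s/d)$. The sum in \eqref{eq:sum1} is at most $C\kappa^{d/2}$, and the sum in \eqref{eq:sum2} converges.

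Suppose next that $d/6<s\le d/2$. Fix $a=1$ and $\beta\in(1/3,2s/d)$. Let $j_0=\lceil\log_2(2/\kappa)\rceil$, so that $2^{j_0}\kappa\asymp1$. Take $\beta_j=1$ for $j\le j_0$ and $\beta_j=\beta$ for $j>j_0$. The sum in \eqref{eq:sum1} is at most
\[
 C\kappa^s\Big(\sum_{1\le j\le j_0}\theta_j^{-1}2^{-(j_0-j)(d/2-s)}+\sum_{j>j_0}\theta_j^{-1}2^{-(j-j_0)(s-d\beta/2)}\Big).
\]
If $s<d/2$, the choice $\theta_j=\frac18(1+|j-j_0|)^{-2}$ bounds the parenthesis by a constant. If $s=d/2$, keep this choice for $j>j_0$ and take $\theta_j=1/(4j_0)$ for $j\le j_0$. The parenthesis is then at most $Cj_0^2$. This proves \eqref{eq:main}.

Finally, replace $H_m$ by $W_\kappa H_m$. Since $W_\kappa H=H$, Lemma \ref{lem:cut} shows that this only changes the constants, and the filters are now supported in $Q_{2\kappa}$.
\end{proof}

\subsection{Optimality}

The following lower bound holds for arbitrary complex filters and windows in $L^2(\Omega)$, with no condition on their supports.

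\begin{theorem}\label{thm:lower}
Let $s>0$, $0<\kappa\le\rho\le1$ and $m\ge1$. There exists $T\in\T^s_\kappa$ such that, for every expansion $H_m$ of order at most $m$ and every $p\in[2,\infty]$,
\[
 \|H-H_m\|_p\ge c\,\kappa^{d/2}\rho^sm^{-s/d}\Big(\frac{\kappa^d}{\rho^dm}\Big)^{1/2-1/p},
\]
where $c$ depends only on $s$ and $d$.
\end{theorem}

\begin{proof}
Let $b=\lceil(2m)^{1/d}\rceil$ and $M=b^d$, so that $2m\le M\le2^{d+1}m$. Divide $Q_\kappa$ into $M$ equal cubes, with bumps $f_1,\dots,f_M$. Divide $Q_\rho$ in the same way, with bumps $e_1,\dots,e_M$. Both families are orthonormal. Take
\[
 H=\sigma\sum_{k=1}^M[f_k,e_k],\qquad\sigma=c(\kappa/b)^{d/2}(\rho/b)^s .
\]
For each $x$, at most one $f_k(x)$ is nonzero. Hence $\|T(x,\cdot)\|_{H^s}\le C\sigma(b/\kappa)^{d/2}(b/\rho)^s$, and $T\in\T^s_\kappa$ if $c$ is small.

Let $S=\sum_{k,l}Z_{kl}[f_k,e_l]$ be the orthogonal projection of $H-H_m$ on the span of the orthonormal operators $[f_k,e_l]$. Its coefficients are
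\[
 Z_{kl}=\sigma\delta_{kl}-\sum_{i=1}^m\langle h_i,f_k\rangle\langle w_i,e_l\rangle .
\]
The matrix $Z$ acts as $\sigma I$ on a subspace of dimension at least $M-m$. Thus
\begin{equation}\label{eq:S2}
 \|S\|_2\ge\sigma\sqrt{M/2}\ge c\,\kappa^{d/2}\rho^sm^{-s/d}.
\end{equation}

We next bound the trace norm of $S$. Let $\eta=\kappa/b$ and $\mathcal L=(I-\eta^2\Delta)^d$. The functions $\mathcal Lf_k$ have disjoint supports and $L^2$ norm $\|(I-\Delta)^d\phi\|_{L^2}$. Since $\mathcal L[f_k,e_l]=[\mathcal Lf_k,e_l]$, it follows that $\|\mathcal LS\|_2\le C\|S\|_2$. All functions in the range of $S$ are supported in $Q_{2\rho}$, so $S=(\one_{Q_{2\rho}}\mathcal L^{-1})(\mathcal LS)$. Also,
\[
 \|\one_{Q_{2\rho}}\mathcal L^{-1}\|_2^2=|Q_{2\rho}|\sum_{\xi\in\Z^d}(1+4\pi^2\eta^2|\xi|^2)^{-2d}\le C\frac{\rho^d}{\eta^d}\le C\frac{\rho^dm}{\kappa^d}.
\]
Therefore $\|S\|_1\le C(\rho^dm/\kappa^d)^{1/2}\|S\|_2$. By duality and \eqref{eq:interp},
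\[
 \|S\|_2^2=\langle H-H_m,S\rangle\le\|H-H_m\|_p\|S\|_{p'}\le C\Big(\frac{\rho^dm}{\kappa^d}\Big)^\gamma\|H-H_m\|_p\|S\|_2 .
\]
Together with \eqref{eq:S2}, this proves the theorem.
\end{proof}

\begin{corollary}\label{cor:sharp}
The following estimates hold uniformly in $m\ge1$ and $0<\kappa\le1$.
\begin{itemize}
 \item[i)] If $s>d/2$ and $2\le p\le\infty$, then $\mathcal E_p(m)\asymp\kappa^{d(1-1/p)}m^{-s/d-1/2+1/p}$. For each operator, one expansion achieves the upper bound for all $p$.
 \item[ii)] If $d/6<s<d/2$, then $\mathcal E_\infty(m)\asymp\kappa^{d/2+s}m^{-s/d-1/2}$.
 \item[iii)] If $s=d/2$, then $c\,\kappa^dm^{-1}\le\mathcal E_\infty(m)\le C\kappa^d\log^2(e/\kappa)\,m^{-1}$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:main}, the inequality $|T|_s\le\kappa^{d/2}$ and \eqref{eq:interp}. For the lower bounds, apply Theorem \ref{thm:lower} with $\rho=1$ in cases i) and iii), and with $\rho=\kappa$ in case ii).
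\end{proof}

\subsection{Complexity of a product}

Put $\alpha=s/d+1/2$. Theorem \ref{thm:main} immediately gives the following count.

\begin{corollary}\label{cor:cost}
Let $s>d/6$, $T\in\T^s_\kappa$ and $\epsilon>0$. For $m=\lceil(C\kappa^{d/2}\mu_s(\kappa)/\epsilon)^{1/\alpha}\rceil$, we have $\|H-H_m\|_\infty\le\epsilon$. In the model of Section \ref{sec:cost}, a product with $H_m$ or $H_m^*$ costs $O(mn\log n)$ operations.
\end{corollary}

Splines and wavelets owe their low cost in \cite{EW} to short windows. The new exponent is compatible with this feature.

\begin{proposition}\label{prop:local}
Let $s>d/6$ be an integer, $T\in\T^s_\kappa$ and $\epsilon>0$. There is an expansion $G$ with $\|H-G\|_\infty\le\epsilon$, of order at most
\[
 C\kappa^{-d}\big(1+(\kappa^{s+d}/\epsilon)^{1/\alpha}\big),
\]
whose filters and windows are supported in translates of $Q_{8\kappa}$. In the model of Section \ref{sec:cost}, a product with $G$ or $G^*$ costs
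\[
 O\Big(\big(1+(\kappa^{s+d}/\epsilon)^{1/\alpha}\big)\,n\log(\kappa^dn)\Big)
\]
operations.
\end{proposition}

\begin{proof}
For $\kappa\ge1/8$, this is Corollary \ref{cor:cost}. Otherwise, let $\ell=1/\lfloor1/\kappa\rfloor$, so that $\kappa\le\ell\le\min(2\kappa,1/8)$. Tile $\Omega$ by $\ell^{-d}$ cubes $\omega=y_\omega+Q_\ell$, and set
\[
 b_\omega^2=\int_\Omega\int_{y_\omega+Q_{2\ell}}|\nabla_y^sT(x,y)|^2\,dy\,dx .
\]
Since $\sum_\omega b_\omega^2\le C|T|_s^2\le C\kappa^d$, the average of the $b_\omega^2$ is at most $C\kappa^{2d}$.

Fix $\omega$. After conjugation by a translation, we may assume that $y_\omega=0$. Let $P(x,\cdot)$ be the orthogonal projection of $T(x,\cdot)$, in $L^2(Q_{2\ell})$, on the polynomials of degree less than $s$. Let $\zeta$ be a fixed smooth real function, equal to $1$ on $Q_{1/4}$ and supported inside $Q_{1/2}$. Define
\[
 \tilde T(x,y)=(4\ell)^d\zeta(y)\,(T-P)(4\ell x,4\ell y).
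\]
This TVIR vanishes for $x\notin Q_{1/4}$. The Poincar\'e inequality of order $s$ on $Q_{1/2}$ and a change of variables give $|\tilde T|_s\le C\kappa^sb_\omega$. For any integer $m_\omega\ge1$, Theorem \ref{thm:main} with support parameter $1/4$ yields an expansion for $\tilde T$ of order at most $m_\omega$. Its filters are supported in $Q_{1/2}$, and its spectral error is at most $C\kappa^sb_\omega m_\omega^{-\alpha}$.

Compose the operator and its expansion on the right with the multiplication by $\one_{Q_{1/4}}$. This does not increase the error, and both kernels are now supported in $Q_{3/4}\times Q_{1/4}$. We may thus regard them as kernels on $\R^d$ and undo the dilation, which is a unitary equivalence. Finally, add the TVIR $P(x,y)\one_\omega(y)$, whose rank is at most $C$. The result is an expansion $G_\omega$ of order at most $m_\omega+C$, with windows supported in $\omega$ and filters supported in $Q_{2\ell}$, such that
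\[
 \|H\one_\omega-G_\omega\|_\infty\le C\kappa^sb_\omega m_\omega^{-\alpha}.
\]

The kernel of this error is supported in $(y_\omega+Q_{3\ell})\times\omega$. Up to null sets, the cubes $\omega$ are disjoint and the enlarged cubes overlap at most $3^d$ times. Hence $G=\sum_\omega G_\omega$ satisfies
\[
 \|H-G\|_\infty\le3^{d/2}\max_\omega\|H\one_\omega-G_\omega\|_\infty\le\epsilon
\]
for $m_\omega=1+\lfloor(C\kappa^sb_\omega/\epsilon)^{1/\alpha}\rfloor$. As $1/\alpha\le2$, Jensen's inequality bounds the average of the $b_\omega^{1/\alpha}$ by $C\kappa^{d/\alpha}$. This gives the order of $G$, and the operation count follows.
\end{proof}

\section{Summary and extensions}\label{sec:summary}

\subsection{Comparison of the constructions}

Table \ref{tab} compares the results on $\T^s_\kappa$ in the setting of \cite{EW}, where $d=1$ and $s\ge1$ is an integer. For $s=1$, for instance, the dependence of the cost on the spectral accuracy goes from $\epsilon^{-1}$ to $\epsilon^{-2/3}$.

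\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Method & HS error & Spectral error & Product\\ \hline
Fourier, SVD \cite{EW} & $\kappa^{1/2}m^{-s}$ & $\kappa^{1/2}m^{-s}$ & $(\kappa^{1/2}/\epsilon)^{1/s}\,n\log n$\\ \hline
Splines, wavelets \cite{EW} & $\kappa^{1/2}m^{-s}$ & $\kappa^{1/2}m^{-s}$ & $(\kappa^{s+1/2}/\epsilon)^{1/s}\,n\log(\kappa n)$\\ \hline
Theorem \ref{thm:main} & $\kappa^{1/2}m^{-s}$ & $\kappa\,m^{-s-1/2}$ & $(\kappa/\epsilon)^{2/(2s+1)}\,n\log n$\\ \hline
Proposition \ref{prop:local} & -- & -- & $(\kappa^{s+1}/\epsilon)^{2/(2s+1)}\,n\log(\kappa n)$\\ \hline
Lower bound (Theorem \ref{thm:lower}) & $\kappa^{1/2}m^{-s}$ & $\kappa\,m^{-s-1/2}$ & --\\ \hline
\end{tabular}
\caption{Error bounds at order $m$, and the number of operations sufficient for a product with small spectral error $\epsilon$, up to constants.}\label{tab}
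\end{table}

\subsection{Extension to the reverse order of the factors}

Expansions of the form $u\mapsto\sum_kw_k\cdot(h_k\star u)$ are described in \cite{EW} but not analyzed there. They are exactly the adjoints of the expansions \eqref{eq:exp}. The TVIR of $H^*$ is $T(-x,x+y)$, so the class $\T^s_\kappa$ is stable under adjunction. Schatten norms are also invariant under adjunction. Corollary \ref{cor:sharp} therefore holds unchanged for this second format.

\subsection{Extension to lower regularity}

Let $0<s\le d/6$ and $0<\vartheta<6s/d$. Under Assumption \ref{ass}, there is still an expansion of order at most $m$ with
\[
 \|H-H_m\|_\infty\le C(s,d,\vartheta)\,m^{-s/d-\vartheta/2}|T|_s .
\]
To see this, choose $\beta\in(1/3,1]$ with $\vartheta\beta d/2<s$. Follow the proof of Theorem \ref{thm:main} with $\beta_j=\beta$ and $\theta_j=1/(4j^2)$, and replace $G^{(j)}$ by zero whenever this lowers the error. Since $\vartheta<1$, the error at scale $j$ is at most
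\[
 C\min\big(1,j^22^{jd\beta/2}m^{-1/2}\big)\|H^{(j)}\|_2\le Cj^22^{j\vartheta\beta d/2}m^{-\vartheta/2}\|H^{(j)}\|_2 .
\]
Summing with \eqref{eq:piece} gives the claim. Thus every exponent below $4s/d$ is achievable. We do not know whether the exponent $s/d+1/2$ is achievable in this range.

\section{Conclusion}

For operators whose impulse responses vary with Sobolev regularity $s>d/6$, the optimal spectral rate of convolution-product expansions is $m^{-s/d-1/2}$. This is half an order better than what least squares methods can guarantee. The dependence on the support size is also sharp, apart from a logarithmic gap at $s=d/2$. For $s>d/2$, the improvement costs only a constant factor in the Hilbert-Schmidt bound. Two questions remain open: the optimal rate for $s\le d/6$, and the construction of such expansions at a cost comparable to that of a wavelet projection.

\end{document}
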